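# Limited Memory, Large Menus, and Choice Overload

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how long-run behavior depends on the number of alternatives $N$ when an agent recalls about $k$ random past experiences and payoffs are normally distributed. For large $k$, choice is nearly optimal when $N$ is small relative to $k/\log k$. As $N$ rises to $k/\log k$, choice frequencies follow a Bose–Einstein formula and flatten to the uniform distribution. What happens next depends on the ratio of the payoff variance to the prior variance. If it is below $\sqrt2$, choice stays uniform until $N$ is of order $k/\sqrt{\log k}$ and then improves: holding the composition of the menu fixed, very large menus restore optimal choice. If it is above $\sqrt2$, the agent can be trapped among the worst actions. None of the results assumes that action frequencies converge.

## 1 Introduction

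A diner who chooses among three restaurants can recall many meals at each. A diner who chooses among three hundred may recall a single meal at some of them, and one unusually good dinner can then outweigh a long and solid record elsewhere. The menu thus affects how much is remembered about each option. This affects choice, which in turn determines what there is to remember.

Fudenberg, Lanzani, and Strack [2026], henceforth FLS, model this feedback with an agent who recalls $k$ past experiences on average and treats them as the whole record. They show with an example and simulations that adding bad actions makes the agent choose the best one less often. We ask how many alternatives a memory of size $k$ can handle, and what the agent does when there are more.

We answer these questions for large $k$ in the normal environment of their simulations. Let $\tau$ be the ratio of the payoff variance to the prior variance, and call an action's true mean payoff its *quality*. When the menu contains finitely many qualities in fixed proportions and $\tau<\sqrt2$, the answer is as follows.

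| Number of actions | Long-run choice | Long-run payoff |
|---|---|---|
| $N\ll k/\log k$ | best actions | optimal |
| $N\sim\theta k/\log k$, $0<\theta<1$ | Bose–Einstein formula | falls with $\theta$ |
| $k/\log k\le N\ll k/\sqrt{\log k}$ | uniform | that of random choice |
| $N\sim\kappa k/\sqrt{2\log k}$ | linear in quality above a cutoff | rises with $\kappa$ until optimal |
| $N\gg k/\sqrt{\log k}$ | best actions | optimal |

Choice overload is therefore confined to a window of menu sizes. In the middle of the window it is total: the agent recalls an unbounded number of experiences with each action, yet does no better than someone who recalls nothing. The cause is not a shortage of data. If the $k$ recalled experiences were drawn uniformly across actions, the agent would choose a best action with probability tending to 1 at every menu size. The loss comes from the dependence of memories on past choices.

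The first two rows of the table hold for every $\tau$, but the recovery does not. When $\tau>\sqrt2$ and $N\gg k/\log k$, there is an equilibrium concentrated on the worst actions, and with positive probability the agent ends up choosing them almost all the time.

Action frequencies are not known to converge in general in this model. The conclusions in the table do not rely on convergence. They apply to every equilibrium and, almost surely, to every accumulation point of the empirical frequencies.

**Related Work** The model and the equilibrium concept are from FLS. Their Theorem 3 shows that with a fixed menu and finitely many outcomes, equilibria approach self-confirming equilibria as $k\to\infty$. It gives no rate and does not let the menu grow.

The other closest paper is Danenberg and Spiegler [2025]. They study a static binary choice with Gaussian noise in which sample sizes are proportional to choice frequencies, and show that the inferior option's frequency vanishes very slowly as the total sample grows. Their mechanism, that a rarely chosen option is evaluated with more noise, also drives our Theorem 1. We obtain the exact rate under random recall, for many actions and along the learning process. Earlier models of choice from small samples include Ellison and Fudenberg [1995], Osborne and Rubinstein [1998], and Banerjee and Fudenberg [2004]. The idea that the spread of a rare action depends on the effect of a single observation of it, which underlies Theorem 3, appears in Sethi [2000] and Sandholm [2001].

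Logarithmic sampling of inferior actions is familiar from Lai and Robbins [1985]. Han, Khamaru, and Zhang [2024] characterize the play of an upper confidence bound algorithm by an equation similar to our (2), although our agent never explores deliberately. Bayati et al. [2020] show that having many arms can help a greedy learner with perfect memory. Condensation on the fittest type arises in Kingman [1978], and Bianconi and Barabási [2001] relate it to Bose–Einstein statistics. The linear rule in Theorem 2 is of the kind proposed by Rosenthal [1989], and is a perturbed utility rule with quadratic cost (see Fudenberg, Iijima, and Strzalecki [2015]). To our knowledge, the collapse to uniform choice, the subsequent recovery, and the threshold $\sqrt2$ are new.

## 2 The Model

In each period an agent chooses from a set $A$ of $N\ge2$ actions. Action $a$ yields an independent normal payoff with mean $u_a$ and known variance, which we normalize to 1. Let $u^*=\max_a u_a$. Under the agent's prior, the qualities $u_a$ are independent and normal with mean 0 and variance $1/\tau$.

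**Memory and Choice** In period $t+1$, each of the $t$ past action-payoff pairs is recalled independently with probability $\min\{1,k/t\}$. The agent applies Bayes' rule to the recalled pairs alone. If they recall $n_a$ payoffs from $a$, with sum $Y_a$, the posterior mean of $u_a$ is
$$X_a=\frac{Y_a}{n_a+\tau}.$$
The agent chooses an action with the highest posterior mean and breaks ties uniformly at random. Let $\alpha_t\in\Delta(A)$ be the empirical distribution of the first $t$ actions.

**Long-Run Frequencies** For $\alpha\in\Delta(A)$, let $\psi(\alpha)$ be the distribution of the agent's choice when the $n_a$ are independent Poisson variables with means $k\alpha(a)$ and the recalled payoffs are independent draws from the true distributions. A *stochastic memory equilibrium*, or equilibrium for short, is a fixed point of $\psi$. One exists because $\psi$ is continuous. We work with a larger set.

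**Definition 1.** A *long-run frequency* is a point on a solution $\alpha:\mathbb R\to\Delta(A)$ of
$$\dot\alpha=\psi(\alpha)-\alpha. \tag{1}$$

The solution must remain in the simplex at all negative times as well as all positive ones.

**Lemma 1.** *Every equilibrium is a long-run frequency. Almost surely, so is every accumulation point of $(\alpha_t)$.*

**Large Memory** We let $k\to\infty$ along an arbitrary sequence. The menu and the qualities may vary with $k$, but $\tau$ is fixed and $|u_a|\le U$ for a fixed $U$. Throughout, $\alpha^k$ is an arbitrary long-run frequency of the environment with capacity $k$. We measure menu size on two scales:
$$\theta_k=\frac{N\log k}{k},\qquad \kappa_k=\frac{N\sqrt{2\log k}}{k}.$$
All proofs are in the Appendix.

## 3 Choice Overload

Write $d_+=\max\{d,0\}$ and define
$$c(d)=1-e^{-d_+^2/2}.$$
When $\theta_k<1$, there is a unique $v_k>u^*$ such that
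$$\sum_{a\in A}\frac{\log k}{k\,c(v_k-u_a)}=1, \tag{2}$$
because the left-hand side decreases from $\infty$ to $\theta_k$ as $v_k$ rises from $u^*$. The first result shows that the terms of this sum approximate the choice frequencies. We use the convention $1/0=\infty$.

**Theorem 1 (Capacity).** *Let $\tau>0$.*

*(i) If $\limsup\theta_k<1$, then for every $\eta>0$ and all sufficiently large $k$,*
$$\frac{\log k}{k\,c(v_k+\eta-u_a)}\le\alpha^k(a)\le\frac{\log k}{k\,c(v_k-\eta-u_a)}\qquad\forall a\in A.$$

*(ii) If $\liminf\theta_k\ge1$, then $\max_a\alpha^k(a)\le(1+o(1))(\log k)/k$.*

For intuition, suppose an action needs a posterior mean of about $v$ to be chosen. An action that is recalled $\lambda$ times on average reaches this level with probability roughly $e^{-\lambda c(v-u_a)}$. In a steady state this probability equals the action's frequency $\lambda/k$, so $\lambda\approx(\log k)/c(v-u_a)$. The level $v$ then adjusts until the frequencies sum to 1.

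Without a steady state, the proof uses the adding-up constraint twice. First, the level must often be low, since otherwise the frequencies would sum to less than 1. This lets rare actions recover. Second, once no action is very rare, the level can never be much below $v_k$, which bounds every frequency from above.

With a fixed menu, $v_k\to u^*$, so every inferior action satisfies
$$\alpha^k(a)\sim\frac{\log k}{k\,\big(1-e^{-(u^*-u_a)^2/2}\big)}.$$
However bad the action is, its frequency is asymptotically at least $(\log k)/k$, because it would otherwise be forgotten too often. This is why $k/\log k$ actions fill the memory.

The next result covers the menus simulated in Figure 6 of FLS.

**Corollary 1.** *Suppose one action $a^*$ has quality $u^*$ and all others have quality $u^*-\Delta$, where $\Delta>0$ is fixed. For every $\tau>0$ and every sequence of menu sizes,*
$$\alpha^k(a^*)-\Big(1-\frac{\theta_k}{1-e^{-\Delta^2/2}}\Big)_+\longrightarrow0.$$

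Thus the best action's share falls linearly in $N$ and reaches zero at $N\approx c(\Delta)k/\log k$. The transition has the form of Bose–Einstein condensation, since $1/c(d)=1+1/(e^{d^2/2}-1)$. Below the threshold, the inferior actions can absorb only part of the agent's choices, and the remainder goes to the best action. Above it, they absorb everything.

## 4 Very Large Menus

### 4.1 Uniform and Linear Choice

When $N$ exceeds $k/\log k$, the winning posterior mean is far above every quality. It therefore comes from the sample size at which posterior means are most dispersed. Given $n$ recalled payoffs, the posterior mean has standard deviation
$$\sigma_n=\frac{\sqrt n}{n+\tau}.$$
This is uniquely maximized at $n=1$ exactly when $\tau<\sqrt2$. In that case the agent acts on a single exceptional experience.

Let $w_k<u^*$ be the unique solution of
$$\sum_{a\in A}\frac{\sqrt{2\log k}}{k}\,(u_a-w_k)_+=1.$$

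**Theorem 2 (Recovery).** *Suppose $\tau<\sqrt2$ and $\liminf\theta_k\ge1$.*

*(i) If $\kappa_k\to0$, then $\sum_a|\alpha^k(a)-1/N|\to0$.*

*(ii) If $\kappa_k\to\kappa\in(0,\infty)$, then*
$$\sum_{a\in A}\Big|\alpha^k(a)-\frac{\sqrt{2\log k}}{k}(u_a-w_k)_+\Big|\longrightarrow0.$$

*(iii) Fix $y\in\mathbb R$ and $\eta>0$, and suppose $|\{a:u_a\ge y\}|\sqrt{\log k}/k\to\infty$. If the $\alpha^k$ are equilibria, or if no quality lies in $(y-\eta,y)$, then $\alpha^k(\{a:u_a\le y-\eta\})\to0$.*

To see where these rules come from, let $\lambda_a=k\alpha(a)$, and let $q_a$ be the probability that a single payoff from $a$ is high enough to win. Action $a$ is recalled exactly once with probability $\lambda_ae^{-\lambda_a}$. A steady state therefore has $\lambda_a\approx kq_a\lambda_ae^{-\lambda_a}$, so
$$\lambda_a\approx\big(\log(kq_a)\big)_+.$$
Better actions have much larger $q_a$, but only its logarithm affects their frequency: an action that is chosen slightly more often is much less likely to be recalled just once. A unit of quality adds at most about $\sqrt{2\log k}$ to $\lambda_a$, while the average of the $\lambda_a$ is $k/N$. Quality is thus irrelevant when $k/N\gg\sqrt{\log k}$ and decisive when $k/N\ll\sqrt{\log k}$.

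### 4.2 The Effect of Menu Size on Payoffs

Say that the menus have *fixed composition* $\nu$ if all qualities lie in a fixed finite set with at least two elements, and the fraction of actions with each quality $u$ in this set converges to $\nu(u)>0$. Let $\bar u=\sum_u u\nu(u)$, and let $\Pi_k=\sum_a\alpha^k(a)u_a$ be the long-run payoff.

**Corollary 2.** *Suppose the menus have fixed composition $\nu$ and $\tau<\sqrt2$.*

*(i) If $\theta_k\to0$ or $\kappa_k\to\infty$, then $\Pi_k\to u^*$.*

*(ii) If $\theta_k\to\theta\in(0,1)$, the share of quality $u$ converges to $\theta\nu(u)/c(v-u)$, where $v>u^*$ makes the shares sum to 1. The limit of $\Pi_k$ decreases strictly from $u^*$ to $\bar u$ as $\theta$ increases.*

*(iii) If $\liminf\theta_k\ge1$ and $\kappa_k\to0$, then $\Pi_k\to\bar u$.*

*(iv) If $\kappa_k\to\kappa\in(0,\infty)$, the share of quality $u$ converges to $\kappa\nu(u)(u-w)_+$, where $w$ makes the shares sum to 1. The limit of $\Pi_k$ increases weakly from $\bar u$ to $u^*$ as $\kappa$ increases, and equals $u^*$ for large $\kappa$.*

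For example, suppose half of the actions are worse than the others by $\Delta$. As the menu grows, the probability of a mistake rises from 0 to $1/2$, stays there, and then falls according to $(1/2-\kappa\Delta/4)_+$.

### 4.3 The Role of Endogenous Memories

A natural explanation for overload is that a fixed amount of data is spread over too many actions. For menus of fixed composition, this explanation is insufficient.

**Proposition 1.** *Suppose the menus have fixed composition, and let $\iota$ be the uniform distribution on $A$. For every $\tau>0$ and every sequence of menu sizes, the probability that $\psi(\iota)$ assigns to actions of quality $u^*$ converges to 1.*

In the range of Theorem 2(i), then, exactly uniform memories produce nearly optimal choices, while the nearly uniform memories of an equilibrium produce nearly uniform choices. A vanishing relative difference in frequencies is enough to cancel the advantage of the better actions.

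## 5 Noisy Outcomes

When $\tau>\sqrt2$, the most extreme posterior means require at least two recalled payoffs. A rare action is almost never recalled twice, so it may be unable to spread even if it is the best.

**Theorem 3 (Lock-in).** *Suppose $\tau>\sqrt2$. Let $S_k\subseteq A$ be a set of actions of equal quality with $|S_k|(\log k)/k\to\infty$. For all sufficiently large $k$, there is an equilibrium with $\alpha(S_k)\ge1-k^{-3}$. Moreover, with positive probability $\alpha_t(S_k)\ge1-k^{-3}$ for all large $t$.*

With fixed composition and $\theta_k\to\infty$, the theorem applies to every quality level, including the lowest. So the constant $\sqrt2$ in Theorem 2 and Corollary 2 cannot be increased. The proof constructs a region of frequencies in which the actions in $S_k$ almost always supply a posterior mean that one payoff from another action is very unlikely to match. It then shows that the dynamics point into this region.

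## 6 Conclusion

A memory of size $k$ handles on the order of $k/\log k$ alternatives. Beyond that point, the effect of adding alternatives depends on whether one recalled experience can be more persuasive than two. If it can, sufficiently large menus of fixed composition restore good choices. If it cannot, history can lock in any quality level.

The results are asymptotic, and the two critical menu sizes differ only by a factor of order $\sqrt{\log k}$, so the regimes need not be well separated at moderate $k$. The proofs use normal tails and a common prior for all actions. We have not analyzed choice from very large menus at $\tau=\sqrt2$, and we do not know whether the gap condition in Theorem 2(iii) is needed for long-run frequencies that are not equilibria.

## A Appendix

### A.1 Preliminaries

**Proof of Lemma 1.** Draw an infinite i.i.d. sequence of payoffs for each action in advance, and let the $n$th use of the action reveal the $n$th entry. Let $\zeta_a(n)$ be the sup distance between the empirical distribution function of the first $n$ entries for $a$ and the true distribution function.

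For $t\ge k$, replacing each Bernoulli$(k/t)$ recall indicator by a Poisson$(k/t)$ count changes the law of the recalled data by at most $k^2/t$ in total variation. After this replacement, the $n_a$ are independent Poisson$(k\alpha_t(a))$ variables, and the recalled payoffs are independent draws from the empirical distributions. The probability of choosing a given action is a monotone $[0,1]$-valued function of each recalled payoff. So replacing one draw for $a'$ by a draw from the true distribution changes that probability by at most $\zeta_{a'}(t\alpha_t(a'))$. Hence the conditional probability of choosing $a$ in period $t+1$ is within
$$e_t=\frac{k^2}{t}+\frac kt\sum_{a'\in A}\max_{1\le n\le t}n\,\zeta_{a'}(n)$$
of $\psi_a(\alpha_t)$. The bound $e_t$ depends only on the payoff sequences, and $e_t\to0$ almost surely by the Glivenko–Cantelli theorem.

Conditional on those sequences,
$$\alpha_{t+1}-\alpha_t=\frac{\psi(\alpha_t)-\alpha_t+\xi_{t+1}+O(e_t)}{t+1}, \tag{3}$$
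where the $\xi_t$ are bounded martingale differences. Thus $\sum_t\xi_t/t$ converges almost surely. The rest is the standard argument of stochastic approximation (Benaïm [1999]). Interpolate $(\alpha_t)$ linearly on the clock $\sum_{i\le t}1/i$. The interpolation is Lipschitz, so every sequence of its shifts by times tending to infinity has a subsequence that converges locally uniformly on $\mathbb R$. By (3) and the continuity of $\psi$, the limit solves (1). This proves the second claim. The first holds because equilibria are constant solutions of (1). □

**Notation** Let $L=\log k$ and $s=\sqrt{2L}$. Set $\lambda_a=k\alpha(a)$ and $J_a=k\psi_a(\alpha)$, so that (1) becomes
$$\dot\lambda_a=J_a-\lambda_a,\qquad \sum_a\lambda_a=\sum_aJ_a=k.$$
We call $\sum_{a\in B}\lambda_a$ the *mass* of $B\subseteq A$. For each $k$, fix a solution defined on $\mathbb R$; unless stated otherwise, $t$ is now continuous time. Nothing is recalled with probability $e^{-k}$, so $J_a\ge ke^{-k}/N$. Since $\lambda_a(t)=\int_{-\infty}^te^{t'-t}J_a(t')\,dt'$, we have $\inf_t\lambda_a(t)>0$.

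The positive constants $b$ and $C$ may change from line to line and may depend on fixed parameters. They, and all $o(\cdot)$ terms, are uniform over times, actions, and solutions. Asymptotic estimates are asserted for sufficiently large $k$. We repeatedly use the following fact, which is proved by running time backward.

(∗) If a bounded Lipschitz function on $\mathbb R$ has derivative at most a negative constant almost everywhere that it exceeds a given level, then it never exceeds that level.

Let $F_a(x)=\mathbb P[X_a\le x]$, $G_a=1-F_a$, and $F=\prod_aF_a$. The $X_a$ are independent, so for every $x$ and $B\subseteq A$,
$$J_a\ge kF(x)G_a(x),\qquad \sum_{a\in B}J_a\le kF(x)+k\sum_{a\in B}G_a(x),\qquad F(x)\le e^{-\sum_aG_a(x)}. \tag{4}$$
Also, $F_a(x)\ge1/2$ for $x\ge U$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Given $n\ge1$ recalled payoffs from an action of quality $u$, its posterior mean has density
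$$\phi_n(x;u)=\frac{n+\tau}{\sqrt n}\,\phi\Big(\frac{(n+\tau)x-nu}{\sqrt n}\Big).$$
Therefore
$$\mathbb P[a\text{ is chosen},\ n_a=n,\ X_a\in dx]=e^{-\lambda_a}\frac{\lambda_a^n}{n!}\,\phi_n(x;u_a)\,\frac{F(x)}{F_a(x)}\,dx. \tag{5}$$
Expanding the squares, and using $(n+\tau)/((1+\tau)\sqrt n)\le e^{n-1}$, gives
$$\log\frac{\phi_n(x;u)}{\phi_1(x;u)}\le(n-1)\Big[1+Ux-\Big(1-\frac{\tau^2}{n}\Big)\frac{x^2}{2}\Big]\qquad\forall x\ge0. \tag{6}$$

**Lemma A.1.** *Uniformly for $x$ in a compact set,*
$$\frac{b\lambda_a}{(1+\lambda_a)^2}\,e^{-\lambda_ac(x-u_a)}\le G_a(x)\le Ce^{-\lambda_ac(x-u_a)},\qquad F_a(x)\le Ce^{-\lambda_ac(u_a-x)}.$$

**Proof.** Drop the subscript $a$ and let $d=(x-u)_+$. The event $X>x$ is the event $Y-xn>\tau x$, and
$$\mathbb E\,e^{p(Y-xn)}=\exp\big(\lambda(e^{p(u-x)+p^2/2}-1)\big).$$
Markov's inequality with $p=d$ and with $p=-(u-x)_+$ gives the two upper bounds.

For $\lambda\le1$, the event $n=1$ gives $G(x)\ge b\lambda$. For $\lambda>1$, let $j=\lceil\lambda e^{-d^2/2}\rceil$. Stirling's formula gives $\mathbb P[n=j]\ge bj^{-1/2}e^{-\lambda+j+jd^2/2}$. Moreover,
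$$\mathbb P[X>x\mid n=j]\ge\bar\Phi\big(d\sqrt j+\tau|x|/\sqrt j\big)\ge bj^{-1/2}e^{-jd^2/2}.$$
The product is at least $be^{-\lambda c(d)}/(1+\lambda)$. □

The next two lemmas replace the steady-state condition. Given *caps* $\ell_a\in[0,\infty)$, define the mass in excess of the caps and the inflow to the actions that exceed them:
$$Z=\sum_a(\lambda_a-\ell_a)_+,\qquad R=\sum_{a:\lambda_a>\ell_a}J_a.$$
Given $\delta\in(0,1/4)$, call a time *open* if $R\ge\delta k/4$ at that time, and let $T=\log(4/\delta)$.

**Lemma A.2.** *Fix $h>0$, and let $\mu(t)$ be the Lebesgue measure of the open times in $[t-h,t]$.*

*(i) $\dot Z\le R-Z$ almost everywhere. In particular, $\sup_tZ\le\sup_tR$.*

*(ii) $k\mu(t)\ge Z(t)-e^{-h}Z(t-h)-(1-e^{-h})\delta k/4$. In particular, if $h=T$ and $Z(t)\ge\delta k$, then $\mu(t)\ge\delta/2$.*

*(iii) Suppose $J_a\ge\Gamma\lambda_a$ at every open time at which $\lambda_a\le m$. If $\Gamma\mu(t)\ge h+1$, then $\lambda_a(t)\ge\min\{me^{-h},\,e\lambda_a(t-h)\}$. If $\Gamma\mu(t)\ge h+1$ for all $t$, then $\lambda_a(t)\ge me^{-h}$ for all $t$.*

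**Proof.** Almost everywhere, $\dot Z=\sum_{a:\lambda_a>\ell_a}(J_a-\lambda_a)\le R-Z$. Hence
$$Z(t)\le e^{-h}Z(t-h)+\int_{t-h}^te^{t'-t}R(t')\,dt'.$$
Letting $h\to\infty$ completes (i). The bounds $R\le k$ and $Z\le k$ give (ii).

For (iii), if $\lambda_a$ exceeds $m$ somewhere in $[t-h,t]$, then $\dot\lambda_a\ge-\lambda_a$ gives $\lambda_a(t)\ge me^{-h}$. Otherwise $\log\lambda_a$ rises by at least $\Gamma\mu(t)-h\ge1$ over the interval. The last claim follows by taking infima over $t$, since $\inf_t\lambda_a>0$. □

**Lemma A.3.** *Let $S\subseteq A$ be such that $\ell_a\ge1$ on $S$, $\sum_{a\in S}\ell_a\ge k$, and $\sum_{a\notin S}\ell_a\le\delta k$. Suppose that at every open time, every $a\in S$ with $\lambda_a\le4/\delta$ has $J_a/\lambda_a\ge2(T+1)/\delta$. Then at all times, the actions in $S$ with $\lambda_a\le\ell_a/(1-3\delta)$ have mass at least $\delta^2k/(4\max_{a\in S}\ell_a)$.*

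**Proof.** Let $\omega_a=\min\{\lambda_a,1\}$ and $W=\sum_{a\in S}\ell_a\omega_a$. On $S$ we have $\min\{\lambda_a,\ell_a\}\le\ell_a\omega_a$, so $Z\ge(1-\delta)k-W$. By Lemma A.2 with $h=T$ and $m=e^T$,
$$W(t)<(1-2\delta)k\quad\Longrightarrow\quad\omega_a(t)\ge\min\{1,\,e\,\omega_a(t-T)\}\quad\forall a\in S. \tag{7}$$

Fix $t$. If $W<(1-2\delta)k$ throughout $(-\infty,t]$, then iterating (7) and using $\inf\lambda_a>0$ gives $\omega_a(t)=1$ on $S$. This implies $W(t)\ge k$, a contradiction. So there is a last time $t_0\le t$ with $W(t_0)\ge(1-2\delta)k$. Iterate (7) from $t$ back to a time in $[t_0,t_0+T)$, and use $\dot\lambda_a\ge-\lambda_a$ on the remaining interval. This gives $\lambda_a(t)\ge(\delta/4)\,\omega_a(t_0)$ on $S$.

The caps of the actions with $\lambda_a(t)>\ell_a/(1-3\delta)$ sum to at most $(1-3\delta)k$. The other actions in $S$ therefore contribute at least $\delta k$ to $W(t_0)$, and the bound follows. □

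### A.2 Proofs for Section 3

**Proof of Theorem 1(i).** Write $v=v_k$ and $\ell_a(x)=L/c(x-u_a)\ge L$. By (2), $\sum_a\ell_a(v)=k$ and $c(v-u^*)\le\theta_k$, so $v$ is bounded.

*Step 1: No action is very rare.* Let $x=v+\eta$ and use the caps $\ell_a=\ell_a(x)\le CL$. The ratio $c(d)/c(d+\eta)$ is bounded away from 1 on bounded subsets of $[0,\infty)$. So there is a fixed $\delta\in(0,1/4)$ with $\sum_a\ell_a\le(1-\delta)k$, and $Z\ge\delta k$ at all times.

At most $k/L$ actions exceed their caps, and each has $G_a(x)\le C/k$ by Lemma A.1. By (4),
$$R\le kF(x)+Ck/L, \tag{8}$$
so $F(x)\ge\delta/5$ at open times. For fixed $\varepsilon\in(0,1)$, Lemma A.1 also gives
$$\lambda_a\le(1-\varepsilon)\ell_a(x)\quad\Longrightarrow\quad G_a(x)\ge\lambda_ak^{-1+\varepsilon/2}. \tag{9}$$
By (4), the hypothesis of Lemma A.2(iii) holds with $m=(1-\varepsilon)\ell_a$ and $\Gamma=(\delta/5)k^{\varepsilon/2}$. Taking $h=T$ shows that $\lambda_a\ge(\delta/4)(1-\varepsilon)L\ge1$ for all actions at all times.

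*Step 2: The lower bound.* Let $E=\sum_a(\ell_a-\lambda_a)_+$, which differs from $Z$ by a constant. Suppose $E>2\varepsilon k$ at some time. The actions with $\lambda_a>(1-\varepsilon)\ell_a$ contribute at most $\varepsilon k$ to $E$, so at least $bk/L$ actions have $\lambda_a\le(1-\varepsilon)\ell_a$. By Step 1, (9), and (4), $F(x)=o(1)$ at that time. Then (8) and Lemma A.2(i) give $\dot E=\dot Z\le-\delta k/2$. By (∗), $E\le2\varepsilon k$ at all times.

Since $\varepsilon$ is arbitrary, $Z$ varies by only $o(k)$ over time. For every fixed $h>0$, Lemma A.2(ii) now gives $\mu(t)\ge(1-e^{-h})\delta/2$. Lemma A.2(iii) then gives $\lambda_a\ge(1-\varepsilon)e^{-h}\ell_a$. Thus, for every fixed $\eta>0$,
$$\lambda_a\ge(1-o(1))\,\ell_a(v+\eta). \tag{10}$$
Apply this with $\eta/2$. Because $\ell_a(v+\eta)/\ell_a(v+\eta/2)$ is bounded away from 1, we obtain $\lambda_a\ge\ell_a(v+\eta)$.

*Step 3: The upper bound.* We first show that $F(v-\eta)\le1/k$ at all times.

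If $v-u^*\le\eta/4$, then (10) with $\eta/4$ shows that a best action has $\lambda_a\ge(1-o(1))L/c(\eta/2)$. By Lemma A.1, $F(v-\eta)\le Ce^{-\lambda_ac(3\eta/4)}\le1/k$.

If $v-u^*>\eta/4$, let $x'=v-\eta/8$. Then $\ell_a(x')\le CL$, and there is a fixed $\varepsilon>0$ with $(1-\varepsilon)\sum_a\ell_a(x')\ge(1+\varepsilon)k$. Since $\sum_a\lambda_a=k$, at least $bk/L$ actions have $\lambda_a\le(1-\varepsilon)\ell_a(x')$. They have $\lambda_a\ge1$ by Step 1, and (9) also holds at $x'$. By (4), $F(v-\eta)\le F(x')\le1/k$.

Now if $\lambda_a>\ell_a(v-\eta)$, then (4) and Lemma A.1 give $J_a\le C$, so $\dot\lambda_a\le C-L\le-1$. The upper bound follows from (∗). □

**Proof of Theorem 1(ii).** We show that for every fixed $K>U$,
$$F(K)\le\exp(-k^b)\quad\text{at all times.} \tag{11}$$
Choose $\delta\in(0,1/4)$ such that $\beta:=(1+\delta)c(K+U)/(1-3\delta)<1$. Then choose $x$ with $(1+\delta)c(x-U)\ge1$. Use the caps $\ell_a=(1+\delta)L$, which sum to at least $k$.

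An action that exceeds its cap has $G_a(x)\le C/k$, so (8) holds and $F(x)\ge\delta/5$ at open times. At those times, (4) and Lemma A.1 give $J_a\ge bk\lambda_a$ whenever $\lambda_a\le4/\delta$. By Lemma A.3 with $S=A$, the actions with $\lambda_a\le(1+\delta)L/(1-3\delta)$ always have mass at least $bk/L$. Lemma A.1 then gives $\sum_aG_a(K)\ge bk^{1-\beta}/L^3$, and (11) follows from (4).

If $\lambda_a>L/c(K-U)$, then (4), (11), and Lemma A.1 give $J_a\le C$. By (∗), $\lambda_a\le L/c(K-U)$ at all times. Since $K$ is arbitrary, this proves the result. □

**Proof of Corollary 1.** Pass to a subsequence on which $\theta_k\to\theta\in[0,\infty]$. If $\theta\ge1$, both terms in the statement tend to 0, by Theorem 1(ii) and $c(\Delta)<1$. Otherwise, pass to a further subsequence on which $v_k-u^*\to d\ge0$. By Theorem 1(i), the total share of the inferior actions tends to $\theta/c(d+\Delta)$. If $d=0$, this is the claim. If $d>0$, the term for $a^*$ in (2) vanishes, so $\theta=c(d+\Delta)>c(\Delta)$. Again both terms tend to 0. □

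### A.3 Proofs for Section 4

**Proof of Theorem 2.**

*Step 1: Reduction to single experiences.* Fix $\varepsilon\in(0,1/4)$. For $n\ge2$ we have $1-\tau^2/n\ge1-\tau^2/2>0$. By (6), there is $K>U$ such that $\phi_n(x;u)\le\varepsilon^{n-1}\phi_1(x;u)$ for all $n\ge1$, $x\ge K$, and $|u|\le U$. So on $[K,\infty)$, the density of $X_a$ lies between $\lambda_ae^{-\lambda_a}\phi_1(x;u_a)$ and $\lambda_ae^{-(1-\varepsilon)\lambda_a}\phi_1(x;u_a)$. Define the time-dependent function
$$g(u)=\log\Big(k\int_K^\infty F(x)\,\phi_1(x;u)\,dx\Big),\qquad|u|\le U.$$
By (5) and $F_a\ge1/2$,
$$\lambda_ae^{g(u_a)-\lambda_a}\le J_a\le2\lambda_ae^{g(u_a)-(1-\varepsilon)\lambda_a}+r_a, \tag{12}$$
where $r_a=k\,\mathbb P[a\text{ is chosen},\,X_a\le K]$. By (11), $\sum_ar_a=kF(K)=o(1)$.

Let $x_1=(s+U)/(1+\tau)$. The upper density bound gives $1-F(x_1)\le k\bar\Phi(s)\le1/2$. Also, $\phi_1(\cdot;u)$ puts more probability on $[x_1,x_1+1]$ than on $[x_1+1,\infty)$. So truncating the integral at $x_1+1$ changes $g$ by at most $\log3$. Since
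$$\log\frac{\phi_1(x;u)}{\phi_1(x;0)}=(1+\tau)xu-\frac{u^2}{2}, \tag{13}$$
it follows that $|g(u)-g(0)|\le Cs$.

*Step 2: A common upper bound.* Let $\ell=\ell_k$ satisfy $\ell\ge k/N$, $\ell/s\to\infty$, and $\ell\le CL$. We claim that $\max_a\lambda_a\le(1+o(1))\ell$ at all times.

Fix $\delta\in(0,1/4)$ and give every action the cap $\ell$. At an open time, (12) gives
$$\delta k/4\le2k\,e^{g(0)+Cs-(1-\varepsilon)\ell}+o(1),$$
so $g(0)\ge(1-\varepsilon-o(1))\ell$. By the lower bound in (12), every action with $\lambda_a\le4/\delta$ then has $J_a/\lambda_a\ge e^{\ell/2}$. By Lemma A.3 with $S=A$, the actions with $\lambda_a\le\ell/(1-3\delta)$ always have mass at least $bk/L$. Their total inflow is at most $k$, so (12) implies
$$g(0)\le\frac{\ell}{1-3\delta}+o(\ell)\quad\text{at all times.}$$
Consequently, an action with $\lambda_a>\ell/((1-4\delta)(1-\varepsilon))$ has $J_a=o(\lambda_a)$. By (∗), there is no such action. Since $\delta$ and $\varepsilon$ are arbitrary, the claim follows.

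For part (i), take $\ell=k/N=L/\theta_k=s/\kappa_k$. Then $\sum_a|\alpha^k(a)-1/N|=2\sum_a(\alpha^k(a)-1/N)_+\to0$.

*Step 3: The slope of $g$.* In parts (ii) and (iii) we have $k/N\le Cs$. Step 2 with $\ell=L^{2/3}$ therefore gives $\max_a\lambda_a=o(L)$. Fix $\rho\in(0,1)$ and let $x_0=(1-\rho)s/(1+\tau)$. Then
$$\sum_aG_a(x_0)\ge\sum_a\lambda_ae^{-\lambda_a}\,\bar\Phi\big((1-\rho)s+U\big)=k^{1-(1-\rho)^2-o(1)}\ge k^\rho.$$
So $[K,x_0]$ contributes at most $\exp(-k^\rho)$ to the integral defining $g$. The interval $[x_1,x_1+1]$ contributes at least $\bar\Phi(s+2U)/4=k^{-1-o(1)}$. Restricting the integral to $[x_0,x_1+1]$ thus changes $g$ by $O(1)$, and (13) gives $|g(u)-g(0)-su|\le U\rho s+C$. Since $\rho$ is arbitrary,
$$g(u)=s(u-z)+o(s),\qquad\text{where }z=z(t):=-g(0)/s. \tag{14}$$

*Step 4: Linear upper bounds.* Let $m_a(y)=s(u_a-y)_+$. Fix $D\ge1$, $\delta\in(0,1/8)$, and $\gamma>0$. Suppose that $y_0\ge U-D$, which may depend on $k$, satisfies
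$$\sum_{a:u_a\ge y_0+\gamma}m_a(y_0)\ge k,\qquad\sum_{a:u_a<y_0+\gamma}m_a(y_0)\le\delta k. \tag{15}$$
We claim that, with $y_1=y_0-10D\delta$,
$$\sum_a\big(\lambda_a-m_a(y_1)\big)_+=o(k)\quad\text{at all times.} \tag{16}$$

Take $\varepsilon=\min\{\delta,\gamma/(2D)\}$ in Step 1. Use the caps $m_a(y_0)\le Ds$, and let $S=\{a:u_a\ge y_0+\gamma\}$. At an open time, (12) implies that some action above its cap has $g(u_a)-(1-\varepsilon)\lambda_a\ge-C$. This action has $(1-\varepsilon)\lambda_a\ge s(u_a-y_0)-\gamma s/2$, so $z\le y_0+\gamma/2+o(1)$ by (14). Hence every $a\in S$ with $\lambda_a\le4/\delta$ has $J_a/\lambda_a\ge e^{\gamma s/2-o(s)}$, and Lemma A.3 applies.

It shows that at all times there is mass at least $bk/s$ on actions in $S$ with
$$\lambda_a\le\frac{m_a(y_0)}{1-3\delta}\le s(u_a-y_0)+5D\delta s.$$
Their total inflow is at most $k$, so (12) and (14) give $z\ge y_0-5D\delta-o(1)$ at all times.

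Now use the caps $m_a(y_1)\le3Ds$. An action above its cap has
$$g(u_a)-(1-\varepsilon)\lambda_a\le s(y_1-z)+3D\varepsilon s+o(s)\le-2D\delta s+o(s).$$
By (12), $R=o(k)$ at all times, and Lemma A.2(i) gives (16).

*Step 5: Part (ii).* We have $-U-1/\kappa_k\le w_k<U$, so we can fix $D\ge1$ with $w_k-1\ge U-D$. Given $\delta\in(0,1/8)$, let $y_0=w_k-\delta$. Then $m_a(y_0)\ge(1+\delta/D)m_a(w_k)$ for every $a$, so $\sum_am_a(y_0)\ge(1+\delta/D)k$. Choose $\gamma=\delta/(2D\kappa)$. The second sum in (15) is at most $\gamma sN=\gamma\kappa_kk\le\delta k/D$, so both conditions in (15) hold. By (16),
$$\sum_a\big(\lambda_a-m_a(w_k)\big)_+\le11D\delta sN+o(k)=(11D\delta\kappa+o(1))k.$$
Both $(\lambda_a)$ and $(m_a(w_k))$ sum to $k$, and $\delta$ is arbitrary. This proves (ii).

*Step 6: Part (iii).* Suppose no quality lies in $(y-\eta,y)$. Let $y_0=y-\eta/2$, $\gamma=\eta/2$, and $D=\max\{1,U-y_0\}$. The first condition in (15) holds by hypothesis, and the second sum is zero. Choose $\delta\in(0,1/8)$ with $10D\delta\le\eta/2$. Then $m_a(y_1)=0$ whenever $u_a\le y-\eta$, and (16) gives the result.

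Suppose instead that $\alpha^k$ is an equilibrium, so that $J_a=\lambda_a>0$. By (12), $g(u_a)\le\lambda_a$ for all $a$. By hypothesis, some action with $u_a\ge y$ has $\lambda_a=o(s)$, so $z\ge y-o(1)$. The upper bound in (12) now shows that the actions with $u_a\le y-\eta$ have mass at most $2ke^{-\eta s+o(s)}+o(1)=o(k)$. □

**Proof of Corollary 2.** If $\theta_k\to0$, the upper bound in Theorem 1(i), with $\eta$ below the gap between the two highest qualities, shows that the inferior actions have total share $O(\theta_k)$. If $\kappa_k\to\infty$, apply Theorem 2(iii) with $y=u^*$ and $\eta$ equal to that gap. Part (iii) follows from Theorem 2(i). In parts (ii) and (iv), the equations defining $v_k$ and $w_k$ are strictly monotone and converge to those defining $v$ and $w$. So $v_k\to v$ and $w_k\to w$, and the formulas follow from Theorems 1(i) and 2(ii).

As $\theta$ goes from 0 to 1, $v$ increases from $u^*$ to $\infty$. The derivative $(\log c)'(d)=d/(e^{d^2/2}-1)$ is strictly decreasing for $d>0$. So for $u'>u$, the ratio $c(v-u)/c(v-u')$ decreases strictly to 1. The distribution of chosen quality therefore falls strictly in the likelihood ratio order, from a point mass at $u^*$ to $\nu$.

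As $\kappa$ goes from 0 to $\infty$, $w$ increases from $-\infty$ to $u^*$. For $u'>u$, the ratio $(u-w)_+/(u'-w)$ decreases from 1 to 0 on $w<u'$. So the distribution rises in the likelihood ratio order from $\nu$. It is a point mass at $u^*$ once $w$ reaches the second-highest quality. □

**Proof of Proposition 1.** Every action has $\lambda_a=\lambda:=k/N$. Let $\Delta$ be the gap between the two highest qualities, and let $x_0=u^*-\Delta/4$. For an inferior quality $u$,
$$\log\frac{\phi_n(x;u)}{\phi_n(x;u^*)}=-(u^*-u)\Big[n\Big(x-\frac{u^*+u}{2}\Big)+\tau x\Big].$$
For $x\ge x_0$, the bracket is at least $n\Delta/4+\tau x$. So given $\varepsilon>0$, there are $n_0$ and $K>U$ such that the density ratio is at most $\varepsilon$ on $x\ge x_0$, unless both $n\le n_0$ and $x\le K$.

Call a choice of $a$ *exceptional* if $X_a\le x_0$, or if $n_a\le n_0$ and $X_a\le K$. Let $a^*$ be a best action. Since $F_a\ge F_{a^*}$, equation (5) shows that an inferior $a$ is chosen non-exceptionally with probability at most $\varepsilon\psi_{a^*}$. By symmetry and fixed composition, $N\psi_{a^*}\le C$. So these choices have total probability at most $C\varepsilon$, and it remains to show that exceptional choices have vanishing probability.

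If $\lambda\le L/2$, then $\sum_aG_a(K)\ge bN\lambda e^{-\lambda}\ge b\sqrt k$. Thus $F(K)=o(1)$, which suffices.

If $\lambda>L/2$, then $F(x_0)\le Ce^{-\lambda c(\Delta/4)}=o(1)$. For $0\le n\le n_0$, the probability that $a$ is chosen with $n_a=n$ and $X_a\le K$ is at most $\mathbb P[n_a=n]F(K)/F_a(K)$. On the other hand, the event that $n_a=n+1$ and $X_a>K$ shows that $\psi_a\ge b\,\mathbb P[n_a=n+1]F(K)/F_a(K)$. The former probability is therefore at most $C\psi_a/\lambda$. Summing over $a$ and $n\le n_0$ gives $C/\lambda=o(1)$. □

### A.4 Proofs for Section 5

**Proof of Theorem 3.** Choose $S\subseteq S_k$ such that $\bar\lambda:=k/|S|$ tends to infinity and is $o(L)$. Let $P$ be the nonempty, compact, convex set of vectors $\lambda\in k\Delta(A)$ with
$$\lambda_a\ge1\quad\forall a\in S,\qquad\sum_{a\notin S}\lambda_a\le k^{-2}.$$
We first show that on $P$,
$$\sum_{a\notin S}J_a\le\tfrac12k^{-2},\qquad\text{and}\qquad J_a\ge3\ \text{ for all }a\in S\text{ with }\lambda_a\le2. \tag{17}$$

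Since $\tau>\sqrt2$, we can fix $\rho\in(\sigma_1,\sigma_2)$. Let $x_0=\rho s$. For $n\in\{1,2\}$,
$$\mathbb P[X_a>x_0\mid n_a=n]=k^{-\rho^2/\sigma_n^2+o(1)}.$$
At least half of the actions in $S$ have $\lambda_a\in[1,2\bar\lambda]$, and hence $\mathbb P[n_a=2]=k^{-o(1)}$. Because $|S|\ge k/L$ and $\rho<\sigma_2$, (4) gives $F(x_0)\le\exp(-k^b)$. Because $\rho>\sigma_1$, every action has $G_a(x_0)\le\lambda_ak^{-1-b}+\lambda_a^2$. Applying (4) again,
$$\sum_{a\notin S}J_a\le k\exp(-k^b)+k^{-2-b}+k^{-3},$$
which proves the first part of (17).

By (6), $\phi_n\le\phi_1$ on $[x_0,\infty)$ whenever $n\ge2\tau^2$. So on this interval, the density of $X_{a'}$ for any $a'\in S$ is at most $\max_{n\le2\tau^2}\phi_n(\cdot;u_{a'})$. If $a\in S$ has $\lambda_a\in[1,2]$, this maximum is at most $C$ times the density of $X_a$, because $u_a=u_{a'}$. By (5), the probability that $a'$ is chosen with $X_{a'}>x_0$ is then at most $C\psi_a$. Summing over $a'\in S$ gives $1-o(1)\le C|S|\psi_a$. Thus $J_a\ge b\bar\lambda\ge3$, which completes (17).

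By (17), the continuous map $\lambda\mapsto(\lambda+J)/2$ sends $P$ into itself. Brouwer's theorem gives a fixed point, which is an equilibrium with $\alpha(S)\ge1-k^{-3}$.

For the second claim, fix $k$ and return to discrete time, with $\lambda=k\alpha_t$. Condition on payoff sequences for which $e_t\to0$. The set $P$ is defined by the nonnegativity of the affine *slacks*
$$\lambda_a-1\quad(a\in S),\qquad3\Big(1-k^2\sum_{a\notin S}\lambda_a\Big).$$
By (3) and (17), there is $t_0$ such that for $t\ge t_0$ and $\lambda\in P$, every slack that is at most 1 has a nonnegative expected increment. Increase $t_0$ so that no slack changes by more than $1/4$ in one period. By Doob's inequality, we can also ensure that, conditional on any history up to $t_0$, with probability at least $1/2$ the martingale parts of all slacks stay within $1/8$ of their values at $t_0$ forever.

When $t>k$, the agent recalls nothing with positive probability, so every finite continuation of actions has positive probability. For large $t_0$, there is therefore positive probability that all slacks are at least 1 at $t_0$ and that the martingale bound holds afterward.

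On this event, suppose some slack is the first to become negative. One period after it was last at least 1, it was at least $3/4$. From then on its expected increments were nonnegative, and its martingale part fell by at most $1/4$. So it is at least $1/2$, a contradiction. Hence $k\alpha_t\in P$ for all $t\ge t_0$. This has positive conditional probability for almost all payoff sequences, and so it has positive probability. □
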